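# One Sweep or Two: Optimal Rates for the Statistical Model Checking of EvTL on Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a formula of the *Evolution Temporal Logic* (EvTL) is estimated from independent simulation runs. Castiglioni, Loreti and Tini, who introduced the logic, proposed studying stratified sampling as a way to save simulations. We determine how much can be saved in the worst case. The system is given by an unknown step function of $d\ge2$ real arguments (data and random seeds) with a known Lipschitz bound, and only the number $N$ of calls to this function is counted.

Every algorithm that sweeps through time once, as stratified, quasi-Monte Carlo and particle methods do, has worst-case error $\Omega(N^{-1/2-1/(2d)}/\sqrt{\log N})$ on an explicit formula with a single atom. For every fixed formula with Lipschitz penalties, independent runs with recorded seeds already attain this rate. A second sweep lowers the error to $O(N^{-1/2-1/d})$, and on the same explicit formula no algorithm has a better rate. The exponents do not depend on the time horizon, although the constants do.

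## 1 Introduction

EvTL [5] expresses requirements on the transient distributions of a cyber-physical system. Its atoms compare the distribution reached at a given time with a prescribed one, by means of a one-sided Wasserstein distance. The model checker of [5] evaluates these distances on the empirical distributions of independent runs, and is proved to converge. Its error after $N$ simulation steps is in general no better than $N^{-1/2}$, since some atoms reduce to a sample mean.

When simulation is expensive, one would like to choose the runs more carefully. The concluding section of [5] points to the stratified sampling that Wang et al. [21] developed for PCTL, and leaves its use for EvTL to future work.

> *Our goal is to find the best rate at which such a sampling scheme can estimate EvTL robustness, and to decide whether another use of the simulator is faster.*

**Sweeps.** We view the simulator as a black box $f(y,u)$ that returns the successor of a data state $y\in[0,1]^n$ under a seed $u\in[0,1]^s$, and we put $d=n+s$. We assume that $f$ is Lipschitz with a known constant, and we count only calls to $f$.

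The usual variance reduction schemes advance a population of runs from time $0$ to the horizon. They may correlate the seeds, and they may sort, clone or discard runs on the way. They do not return to an earlier time in order to exploit what they saw at a later one. We call such a computation a *sweep*.

**The limit of one sweep.** Our main result is a lower bound for all one-sweep algorithms, whatever estimator they apply to their observations. It is sharp, including its logarithmic factor.

An atom integrates the positive part of a difference of two distribution functions. To evaluate it accurately, an algorithm must examine some level sets of the output in great detail. We construct systems whose level sets avoid being covered by any set of calls chosen in advance. We then perturb each level set in such a way that seeing half of it reveals almost nothing.

**A second sweep.** Once a first sweep has located the level sets, a second one can concentrate on a random selection of them. We turn this idea into an unbiased estimator of the Wasserstein distance that converges at the optimal rate for integrating a Lipschitz function, with no logarithmic loss.

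**Summary of contributions.** The following hold for Lipschitz systems and all $n,s\ge1$.

1. On an explicit formula $\varphi^*$ with one atom, every one-sweep algorithm has worst-case error $\Omega(N^{-1/2-1/(2d)}/\sqrt{\log N})$ (Theorem 1).
2. For every fixed formula with Lipschitz penalties, independent runs with recorded seeds attain this rate (Theorem 3). Thus, on $\varphi^*$, stratification improves on the best use of independent runs by at most a constant factor in the worst case.
3. For the same formulae, two sweeps attain $O(N^{-1/2-1/d})$ (Theorem 3). On $\varphi^*$ this is optimal even among fully adaptive algorithms (Theorem 2, an application of Bakhvalov's classical argument [1]).

The longer proofs are collected in the Appendix.

## 2 Background

**Notation.** All norms are maximum norms, $\mathrm{vol}$ is Lebesgue measure, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The positive constants $c,C$ may change from line to line. They may depend on the dimensions, the Lipschitz bound, the formula and the discount function, but not on $N$ or on the unknown system.

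**The Wasserstein hemimetric.** Let $\rho\colon\mathcal D\to[0,1]$ be a penalty function on a data space $\mathcal D$. We write $\mathbf W(\mu,\mu')$ for the infimum of $\mathbb E(\rho(y')-\rho(y))_+$ over all couplings of $y\sim\mu$ and $y'\sim\mu'$. With $F_\mu(x)=\mu\{\rho\le x\}$, we have
$$\mathbf W(\mu,\mu')=\int_0^1\big(F_\mu(x)-F_{\mu'}(x)\big)_+\,dx. \tag{1}$$
This is the quantile formula of [8], also used in [5], with the area between the two graphs computed along the other axis.

**EvTL.** Let $\mathcal S_\tau$ be the distribution of the data state at time $\tau$, and let $\lambda(\tau)\in(0,1]$ be a discount factor. At time $\tau$, the atoms $\mathbf{target}(\mu)^\rho_p$ and $\mathbf{brink}(\mu)^\rho_p$ have robustness
$$p-\lambda(\tau)\mathbf W(\mu,\mathcal S_\tau)\qquad\text{and}\qquad\lambda(\tau)\mathbf W(\mathcal S_\tau,\mu)-p,$$
respectively. Negation changes the sign, while disjunction and bounded until take finite maxima and minima. In particular, $\Diamond^{[k,k]}$ evaluates its argument $k$ steps later. We write $[\![\varphi]\!]_{\mathbf s}$ for the robustness of a system $\mathbf s$ at time $0$. Every step up to the horizon of $\varphi$ is taken to be an observation time. A formula is *Lipschitz* if all its penalty functions are.

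**Poisson processes.** Let $\Pi$ be a Poisson process with finite intensity measure $\Lambda$. For bounded $q$, the sum $\sum_{u\in\Pi}q(u)$ has mean $\int q\,d\Lambda$ and variance $\int q^2d\Lambda$. Every square-integrable functional $H$ satisfies the Poincaré inequality [12, Chapter 18]
$$\operatorname{Var}H(\Pi)\le\int\mathbb E\big(H(\Pi\cup\{u\})-H(\Pi)\big)^2\,d\Lambda(u). \tag{2}$$

**Lipschitz extension.** An $L$-Lipschitz function $q\colon P\to[0,1]$ extends to the whole space with the same constant, by McShane's formula $z\mapsto\min\{1,\inf_{z'\in P}(q(z')+L\|z-z'\|)\}$. Maps into $[0,1]^n$ are extended coordinatewise.

## 3 The model

Fix $n,s\ge1$ and $L\ge1$, and let $\mathcal D=[0,1]^n$ and $d=n+s$.

**Definition 1 (Lipschitz system).** An *$L$-Lipschitz system* consists of an initial data state $y_0\in\mathcal D$ and an $L$-Lipschitz map $f\colon\mathcal D\times[0,1]^s\to\mathcal D$. The *run* with seeds $u=(u_1,u_2,\dots)$ is given by
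$$X_0(u)=y_0,\qquad Z_t(u)=(X_{t-1}(u),u_t),\qquad X_t(u)=f(Z_t(u)).$$
The distribution $\mathcal S_t$ is the law of $X_t$ under independent uniform seeds.

**Definition 2 (Checker).** A *checker* is a randomised algorithm that knows $\varphi$, $\lambda$, $L$ and $y_0$. It learns about $f$ only through *calls*, in which it chooses $(y,u)$ and receives $f(y,u)$. All other computation, including the integration of known functions, is free.

**Definition 3 (Sweep).** A *sweep* is a sequence of rounds. In round $t$ the checker submits a finite list of calls and then receives their answers. The list may depend on everything seen so far. The data state of each call must be $y_0$ if $t=1$, and an answer from round $t-1$ of the same sweep otherwise.

**Example 1.** Runs whose seeds are drawn in advance, from any joint distribution, can be simulated in one sweep. This covers the algorithm of [5], as well as antithetic, stratified, Latin hypercube and quasi-Monte Carlo sampling. It also covers blocks of such runs, of fixed length, drawn until a stopping rule fires or the budget is spent: simulate all blocks side by side and apply the rule afterwards. Array-RQMC [13] and sequential quasi-Monte Carlo [9], which assign seeds after sorting the current states, are single sweeps too. ◁

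**Definition 4 (Minimal error).** Let $\mathrm{err}_r(N,\varphi)$ be the infimum of all $\varepsilon$ for which some checker, using at most $r$ sweeps and $N$ calls, returns a value within $\varepsilon$ of $[\![\varphi]\!]_{\mathbf s}$ with probability at least $3/4$ on every $L$-Lipschitz system $\mathbf s$. We define $\mathrm{err}_\infty(N,\varphi)$ in the same way for checkers that make $N$ arbitrary, adaptively chosen calls.

Clearly $\mathrm{err}_\infty\le\mathrm{err}_2\le\mathrm{err}_1$.

## 4 The lower bounds

Let $a=8^{-n}$ and $\rho(y)=y_1$. Let $\mu^*$ be a distribution on $\mathcal D$ under which $y_1$ is uniform on $[0,a/20]$. For an arbitrary $p\in[0,1]$, put
$$\varphi^*=\Diamond^{[n+1,n+1]}\,\mathbf{target}(\mu^*)^\rho_p .$$
We first show that checking $\varphi^*$ is at least as hard as evaluating the functional
$$\mathcal W(g)=\int_0^1\big(\min\{5x,1\}-\mathrm{vol}\{g\le x\}\big)_+dx .$$

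**Lemma 1.** *To each $1$-Lipschitz $g\colon[0,1]^d\to[0,1]$ one can assign a $1$-Lipschitz system $\mathbf s_g$, with initial state $(1,\dots,1)$, so that:*

1. *$[\![\varphi^*]\!]_{\mathbf s_g}=p-\frac a4\lambda(n+1)\,\mathcal W(g)$;*
2. *every call can be answered from at most one value of $g$;*
3. *a one-sweep checker with $N$ calls can be simulated by evaluating $g$ at no more than $N$ points, which depend only on the checker's internal randomness.*

*Proof.* See Appendix A. ∎

The next lemma hides the level sets of $g$. It gives a random surface such that a fixed small set is unlikely to cover most of any of its vertical translates. Control of a typical translate would not be enough for our argument, because a few well-observed level sets could reveal how all the others were generated.

**Lemma 2.** *There are a constant $\eta>0$ and a random $1$-Lipschitz function $\zeta\colon[0,1]\to[-\frac1{64},\frac1{64}]$, with $\int_0^1\zeta=0$, that have the following property. For every Borel set $E\subseteq[0,1]^d$ of volume at most $\eta$, with probability at least $9/10$,*
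$$\mathrm{vol}\{v\in[0,1]^{d-1}:(v,x+\zeta(v_1))\in E\}\le\tfrac12\quad\text{for almost every }x\in\mathbb R .$$

*Proof.* See Appendix B. ∎

We will cut a thin layer along each level set into cells and push each cell up or down. The layer then contributes to $\mathcal W(g)$ in proportion to the positive part of a sum of signs. This contribution can be concealed from anyone who sees only half of the signs.

**Lemma 3.** *For every large even $\nu$ there are distributions $\pi_0,\pi_1$ on $\{-1,1\}^\nu$ such that, with $S$ the sum of the coordinates and $\Delta=\mathbb E_{\pi_1}S_+-\mathbb E_{\pi_0}S_+$:*

1. *their marginals on any set of at most $\nu/2$ coordinates are within $\nu^{-2}$ in total variation;*
2. *$\Delta\ge c\sqrt{\nu/\log\nu}$;*
3. *$\mathbb E_{\pi_j}S^2\le C\sqrt{\log\nu}\,\Delta^2$ for $j=0,1$.*

*Proof.* See Appendix C. ∎

Together, the three lemmas give our main result.

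**Theorem 1.** *For all $n,s\ge1$ and $L\ge1$, and all large $N$,*
$$\mathrm{err}_1(N,\varphi^*)\ge c\,\frac{N^{-1/2-1/(2d)}}{\sqrt{\log N}} .$$

*Proof.* See Appendix D. ∎

For unrestricted checkers, Lemma 1 lets us apply Bakhvalov's argument for integration [1].

**Theorem 2.** *For all $n,s\ge1$ and $L\ge1$, and all large $N$, we have $\mathrm{err}_\infty(N,\varphi^*)\ge cN^{-1/2-1/d}$.*

*Proof.* See Appendix D. ∎

## 5 Statistical Model Checking at the optimal rates

We begin with a single distance. Fix a time $k\ge1$, a Lipschitz penalty $\rho$ and a distribution $\mu$. For $u\in\Omega=[0,1]^{sk}$, let $Y(u)=\rho(X_k(u))$. Put $F(x)=\mathrm{vol}\{Y\le x\}$ and $G=F_\mu$. By (1), a target atom requires
$$W=\int_0^1(G-F)_+\,dx .$$

### 5.1 Models of the step function

Suppose that $f$ is known on a finite non-empty set $P$. A *model* is an $L$-Lipschitz map $[0,1]^d\to\mathcal D$ that agrees with $f$ on $P$. The map $f$ is itself a model, and the checker can construct one by Lipschitz extension. A *model run* starts at $y_0$ and applies a model at each step, not necessarily the same one.

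**Lemma 4.** *Every model run $(X'_t)$ with seeds $u$ satisfies $\|X'_t-X_t(u)\|\le C\sum_{j=1}^k\operatorname{dist}(Z_j(u),P)$ for $t\le k$.*

*Proof.* A model differs from $f$ at $z$ by at most $2L\operatorname{dist}(z,P)$. Hence
$$\|X'_t-X_t\|\le L\|X'_{t-1}-X_{t-1}\|+2L\operatorname{dist}(Z_t,P),$$
and the claim follows by induction. ∎

### 5.2 Estimation of the distance in one sweep

Let $M\ge2$ and $h=M^{-1/d}$. The checker simulates two independent groups of independent runs, side by side.

The first group has $M$ runs, and $P$ is the set of their calls. Let $Y^-(u)$ and $Y^+(u)$ be the least and the greatest final penalty of a model run with seeds $u$. These functions are known to the checker, and $Y^-\le Y\le Y^+$.

The seeds of the second group form a Poisson process $\Pi$ of intensity $M$ on $\Omega$. For $x\in[0,1]$ define
$$R(x)=\#\{u\in\Pi:Y(u)\le x<Y^+(u)\},\qquad b(x)=M\big(G(x)-\mathrm{vol}\{Y^+\le x\}\big),$$
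$$q(x)=h+\mathrm{vol}\{Y^-\le x<Y^+\},\qquad T(x)=\sqrt{\frac{\log(1/h)}{2Mq(x)}} .$$
Then $b(x)-R(x)$ is an unbiased estimate of $M(G(x)-F(x))$. Taking its positive part would introduce too much bias. We use a truncated Fourier representation of the positive part instead:
$$A_x(j)=\frac{b(x)-j}2+\frac1\pi\int_0^{T(x)}\frac{1-\operatorname{Re}\big(e^{\mathrm itb(x)}(1-\mathrm it)^j\big)}{t^2}\,dt,\qquad\widehat W_1=\frac1M\int_0^1A_x(R(x))\,dx .$$

**Proposition 1.** *On every $L$-Lipschitz system, $\widehat W_1$ uses $2kM$ calls on average, and $\mathbb E(\widehat W_1-W)^2\le CM^{-1-1/d}/\log M$.*

*Proof.* See Appendix E. ∎

### 5.3 Estimation of the distance in two sweeps

Let $M=m^d$ and $h=1/m$. Partition $[0,1]^d$ into $M$ cubes $Q$ of side $h$, with centres $c_Q$. Partition the range $[0,1]$ of the penalty into *bands* $I_1,\dots,I_m$ of length $h$.

**The first sweep.** Start from $y_0$. In each of $k$ rounds, call $f$ on every retained state, with the centre of each of the $m^s$ seed cubes. Then retain one answer from each of the $m^n$ data cubes that contains an answer. This takes at most $kM$ calls, which form the set $P$.

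Let $\epsilon_t$ be the supremum over $u$ of the distance from $X_t(u)$ to the states retained in round $t$. Then $\epsilon_0=0$ and $\epsilon_t\le L\max\{\epsilon_{t-1},h\}+h$. Therefore
$$\operatorname{dist}(Z_t(u),P)\le Ch\qquad\text{for all }u\in\Omega\text{ and }t\le k. \tag{3}$$
We fix a model $f_0$ for this set $P$.

**Correcting a model.** For a model $\psi$, let $\Gamma^\psi_t(y,u)$ be the penalty at time $k$ obtained by starting from $y$ at time $t$ and applying $\psi$ with the seeds $u_{t+1},\dots,u_k$. Put
$$V_t^\psi(y,x)=\mathrm{vol}\{u:\Gamma^\psi_t(y,u)\le x\},$$
$$\delta^\psi_t(u,x)=V^\psi_t\big(f(Z_t(u)),x\big)-V^\psi_t\big(\psi(Z_t(u)),x\big).$$
A true run with seeds $u$ suffices to compute $\delta_t^\psi(u,\cdot)$. The last term has the same integral over $u$ as $V^\psi_{t-1}(X_{t-1}(u),x)$. The integrals therefore telescope, and
$$F(x)=V_0^\psi(y_0,x)+\int_\Omega\sum_{t=1}^k\delta_t^\psi(u,x)\,du. \tag{4}$$

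**Influences.** Let $K$ be a sufficiently large constant, depending only on $k$, $L$ and $\rho$. We measure the influence of a cube, and of a seed sequence, on the band $I_l$ by
$$\omega_l(Q)=\max_{1\le t\le k}\mathrm{vol}\big\{u:\operatorname{dist}\big(\Gamma_t^{f_0}(f_0(c_Q),u),I_l\big)\le Kh\big\},$$
$$w_l(u)=\max\{\omega_l(Q):Q\text{ is within }Kh\text{ of an argument of }f_0\text{ in the }f_0\text{-run with seeds }u\}.$$
Both are known after the first sweep. For $i\ge0$, put
$$R_{l,i}(u)=\max\{1,2^iw_l(u)\}^\alpha,\qquad\alpha=\frac{d+2}{d+3}.$$

**Refinements.** Consider independent Poisson processes on $\Omega$. Two of them, $\Pi$ and $\Pi'$, have intensity $M$ and are shared by all bands. For each $(l,i)$ there are two more, $\Pi_{l,i}$ and $\Pi'_{l,i}$, of intensity $M(R_{l,i}-1)$.

Let $\psi=\psi_{l,i}$ be the Lipschitz extension of the values of $f$ on $P$ and along the runs with seeds in $\Pi'\cup\Pi'_{l,i}$. Define
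$$F_{l,i}(x)=V_0^\psi(y_0,x)+\sum_{u\in\Pi\cup\Pi_{l,i}}\frac{\sum_t\delta_t^\psi(u,x)}{MR_{l,i}(u)},\qquad W_{l,i}=\int_{I_l}(G-F_{l,i})_+\,dx .$$

**The second sweep.** Only a random selection of these refinements is computed. Draw independent bits $B_{l,i}$, for $i\ge1$, with $\Pr(B_{l,i}=1)=2^{-i}$, and return
$$\widehat W_2=\sum_{l=1}^m\Big(W_{l,0}+\sum_{i\ge1}2^iB_{l,i}\,(W_{l,i}-W_{l,i-1})\Big).$$
Almost surely, only finitely many bits are non-zero. All the required seeds can be drawn as soon as the first sweep ends, so their runs fit into one further sweep.

**Proposition 2.** *On every $L$-Lipschitz system, $\widehat W_2$ uses at most $CM$ calls on average. Moreover, $\mathbb E\widehat W_2=W$ and $\mathbb E(\widehat W_2-W)^2\le CM^{-1-2/d}$.*

*Proof.* See Appendix F. ∎

### 5.4 Estimation of robustness

**Theorem 3.** *For every Lipschitz formula $\varphi$ and all large $N$,*
$$\mathrm{err}_1(N,\varphi)\le C\,\frac{N^{-1/2-1/(2d)}}{\sqrt{\log N}},\qquad\mathrm{err}_2(N,\varphi)\le CN^{-1/2-1/d}.$$
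*The first bound is attained with independent runs whose seeds are recorded.*

*Proof.* A brink atom requires $\int(F-G)_+$. For it, replace $(b-j)/2$ by $(j-b)/2$ in $A_x$, and $(G-F_{l,i})_+$ by $(F_{l,i}-G)_+$ in $W_{l,i}$. The proofs of Propositions 1 and 2 are otherwise unchanged. Distances at time $0$ are known exactly.

The robustness is a $1$-Lipschitz function of a finite number $J$ of distances. Run their estimators side by side, with $M$ of order $N$ chosen so that the expected total number of calls is at most $N/8$. Abort if the budget would be exceeded. By Markov's inequality, this has probability at most $1/8$. By the same inequality, with probability at least $7/8$ every estimator errs by at most $\sqrt{8J}$ times its root mean square error. ∎

Combining Theorems 1–3 gives the exact orders.

**Corollary 1.** *For all $n,s\ge1$ and $L\ge1$,*
$$\mathrm{err}_1(N,\varphi^*)=\Theta\!\left(\frac{N^{-1/2-1/(2d)}}{\sqrt{\log N}}\right),$$
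*while $\mathrm{err}_2(N,\varphi^*)$ and $\mathrm{err}_\infty(N,\varphi^*)$ are both $\Theta(N^{-1/2-1/d})$.*

**Example 2.** Take one data variable and one random number per step, so that $d=2$. Estimating the robustness of $\varphi^*$ within $\varepsilon$ takes $\Theta(\varepsilon^{-4/3}\log^{-2/3}(1/\varepsilon))$ calls with one sweep, and $\Theta(\varepsilon^{-1})$ calls with two. ◁

The gap comes from the comparison of whole distributions. For the *expected* penalty, one sweep already gives the faster rate. In the notation of Section 5.2, the estimator $\int Y^+-M^{-1}\sum_{u\in\Pi}(Y^+(u)-Y(u))$ of $\int Y$ has mean square error $O(M^{-1-2/d})$, by inequality (8) in Appendix E.

## 6 Concluding remarks

We have determined the worst-case rate at which EvTL robustness can be estimated on Lipschitz systems, for every number of sweeps. The algorithms of [5, 6], and the one for the later logic RobTL [7], are based on independent runs. For a fragment of PCTL, Wang et al. [21] show that stratified and antithetic samples are more efficient than independent ones. We know of no earlier lower bound for EvTL that covers all such schemes.

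Some of the exponents are familiar from numerical integration. The rate $N^{-1/2-1/d}$ for Lipschitz integrands is due to Bakhvalov [1], and Leluc et al. [14] attain it from independent points with nearest-neighbour control variates. Ben Abdellah et al. [2] bound by $O(N^{-1-1/d})$ the variance of the stratified estimator of the distribution function of a monotone function. To our knowledge, the lower bound of Theorem 1, its matching logarithmic factor, and the attainment of Bakhvalov's exact rate for the Wasserstein distance of a Markov system are new.

With independent samples alone, estimating a Wasserstein distance is not much easier than estimating the distribution [16, 18]. Those lower bounds do not apply to a checker that sees and chooses the seeds. Heinrich [10] proves polynomial gaps between adaptive and non-adaptive randomised algorithms for computing means in mixed-norm spaces. Nguyen [17] compares adaptive and preassigned allocation for nested expectations and obtains, for instance, gaps of iterated logarithmic order. In his model an algorithm can revisit a scenario at will. In ours, the role of the scenarios is played by level sets, which must first be found.

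Several of our tools are borrowed.

- Trigonometric approximation of the absolute value, and lower bounds from two nearly indistinguishable priors, follow Lepski, Nemirovski and Spokoiny [15].
- Lemma 3 is akin to the results of Bogdanov et al. [4] on symmetric distributions with close marginals.
- The proof of Lemma 2 uses the method of spatially independent martingales of Shmerkin and Suomala [20].
- Identity (4) is a martingale control variate in the style of Henderson and Glynn [11].
- The random telescoping sum in $\widehat W_2$ is the debiasing device of Rhee and Glynn [19].

Our bounds concern calls to the simulator. We make no claim about running time, and the constants in Theorem 3 may grow exponentially with the horizon. The lower bounds hold for every class of systems that contains the $1$-Lipschitz ones. The upper bounds do not cover discontinuous controllers, such as the one in the three-tanks example of [5]. The optimal rates for such hybrid systems remain to be determined.

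## A Proof of Lemma 1

The system collects $n$ random numbers in its data state and then evaluates $g$. Write $z=(y,u)\in[0,1]^d$. For $2\le j\le n$ let $f_j(z)=z_{j+1}$, and let
$$f_1(z)=\begin{cases}8^{-t-1}&\text{if }z_1=8^{-t},\ 0\le t\le n-2,\\ a(1+z_2)&\text{if }z_1=8a,\\ \frac a4\,g(z_1/a-1,z_2,\dots,z_d)&\text{if }a\le z_1\le2a,\\ 0&\text{if }z_1\le a/2.\end{cases}$$
On the remaining intervals, interpolate linearly in $z_1$.

As a function of $z_1$, the map $f_1$ has Lipschitz constant at most $1/2$ on $[0,a]$, $1/4$ on $[a,2a]$, $1/3$ on $[2a,8a]$, and $1/7$ on $[8a,1]$. It is $a$-Lipschitz in $(z_2,\dots,z_d)$. Hence $f$ is $1$-Lipschitz.

Let $u_{t,1}$ be the first coordinate of the $t$-th seed. The first coordinate of $X_t$ equals $8^{-t}$ for $t<n$. Next,
$$X_n=\big(a(1+u_{1,1}),u_{2,1},\dots,u_{n,1}\big),\qquad\rho(X_{n+1})=\tfrac a4\,g(u_{1,1},\dots,u_{n,1},u_{n+1}).$$
The argument of $g$ is uniform on $[0,1]^d$, so (1) gives item 1. Item 2 follows from the definition of $f$.

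In a sweep, the answers of the first $n$ rounds do not depend on $g$. Hence neither does the list of calls in round $n+1$. Every later call has $z_1\le a/4$, where $f$ does not depend on $g$. This proves item 3. ∎

## B Proof of Lemma 2

**The random function.** Let
$$A=\{t\in[0,1]:\operatorname{dist}(t,4^{-i}\mathbb Z)\ge8^{-i}/16\text{ for all }i\ge1\}.$$
Its complement in $[0,1]$ has measure at most $\sum_{i\ge1}4^i8^{-i}/8=1/8$. Take independent uniform digits $D_{i,j}\in\{0,\dots,7\}$. For $t\in A$, put
$$\xi_i(t)=\sum_{j=1}^i8^{-j}D_{j,\lfloor4^jt\rfloor},\qquad\xi(t)=\lim_{i\to\infty}\xi_i(t).$$

Let $t\ne t'$ be points of $A$, and let $i$ be least with $\lfloor4^it\rfloor\ne\lfloor4^it'\rfloor$. A point of $4^{-i}\mathbb Z$ separates them, so $|t-t'|\ge8^{-i-1}$. On the other hand, $|\xi(t)-\xi(t')|\le8^{-i+1}$. Thus $\xi$ extends to a $64$-Lipschitz map $[0,1]\to[0,1]$. Set $\zeta=(\xi-\int_0^1\xi)/64$.

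**Reduction to a martingale.** Let $e(t,z)$ be the $(d-2)$-dimensional volume of $\{v':(t,v',z/64)\in E\}$. For $d=2$, it is the indicator of $(t,z/64)\in E$. Then $0\le e\le1$ and $\iint e\le64\eta$, and $e$ vanishes unless $z\in[0,64]$. Put
$$J(z)=\int_Ae(t,z+\xi(t))\,dt .$$
It suffices to show that, with probability at least $9/10$, $J\le3/8$ almost everywhere. Indeed, the volume in the lemma is at most $J(64x-\int\xi)+1/8$.

Let $\mathcal F_i$ be generated by the digits of levels at most $i$. For each $t\in A$, the variable $\xi(t)-\xi_i(t)$ is uniform on $[0,8^{-i}]$ and independent of $\mathcal F_i$. Hence
$$J_i(z):=\mathbb E[J(z)\mid\mathcal F_i]=\int_A8^i\int_0^{8^{-i}}e(t,z+\xi_i(t)+w)\,dw\,dt .$$
This function is $8^i$-Lipschitz, vanishes outside $[-1,64]$, and is bounded by $64\cdot8^i\eta$.

**The increments.** Given $\mathcal F_{i-1}$, the variable $J_i(z)$ has mean $J_{i-1}(z)$. It is a sum of $4^i$ independent terms in $[0,4^{-i}]$, one for each interval of level $i$. Hoeffding's inequality gives
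$$\Pr\big(J_i(z)-J_{i-1}(z)>2^{-i/2}\big)\le\exp(-2^{i+1}).$$
Apply this at the points of $16^{-i}\mathbb Z\cap[-1,64]$, and use the Lipschitz bound between them. We obtain $\sup_z(J_i-J_{i-1})\le3\cdot2^{-i/2}$, except with probability at most $66\cdot16^i\exp(-2^{i+1})$.

Choose $i_0$ so that these probabilities, for $i>i_0$, sum to at most $1/10$, and so that $\sum_{i>i_0}3\cdot2^{-i/2}\le1/4$. Then choose $\eta$ with $64\cdot8^{i_0}\eta\le1/8$. With probability at least $9/10$, we have $J_i(z)\le3/8$ for all $z$ and all $i\ge i_0$.

For each $z$, martingale convergence gives $J_i(z)\to J(z)$ almost surely. By Fubini's theorem, almost surely this convergence holds for almost every $z$. ∎

## C Proof of Lemma 3

Expectations without a subscript refer to independent uniform signs. Let $T=4\sqrt{(\log\nu)/\nu}$, and let $\kappa$ be the symmetric triangular probability density on $[T,3T]$. Put
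$$q(S)=\int\cos(tS)\,\kappa(t)\,dt=\cos(2TS)\left(\frac{\sin(TS/2)}{TS/2}\right)^2 .$$
Then $q(0)=1$ and $|q(S)|\le\min\{1,4/(TS)^2\}$.

For large $\nu$ and $t\in[T,3T]$, we have $0\le\cos t\le e^{-T^2/2}$, and so $\cos^{\nu/2}t\le\nu^{-4}$. Since $\mathbb E\cos(tS)=\cos^\nu t$, the mean $\bar q=\mathbb Eq(S)$ lies in $[0,\nu^{-8}]$.

Let $r=q(S)-\bar q$ and $b=\mathbb Er_+=\mathbb Er_-$. Define $\pi_0$ and $\pi_1$ by their densities $r_+/b$ and $r_-/b$ with respect to the uniform distribution. The most likely value of $S$ is $0$, and its probability is of order $\nu^{-1/2}$. Since $r_+\le|q(S)|$, we get
$$\frac1\nu\le b\le\frac C{\sqrt\nu}\sum_{j\in\mathbb Z}|q(j)|\le\frac C{T\sqrt\nu}. \tag{5}$$

*Item 1.* Let $\sigma_I$ be the signs in a set $I$ of at most $\nu/2$ coordinates, and let $S_I$ be their sum. Then $\mathbb E[\cos(tS)\mid\sigma_I]=\cos(tS_I)\cos^{\nu-|I|}t$, so $|\mathbb E[r\mid\sigma_I]|\le2\nu^{-4}$. The total variation distance between the marginals is $\mathbb E|\mathbb E[r\mid\sigma_I]|/(2b)$, which is at most $\nu^{-3}$ by (5).

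*Item 2.* Both distributions are invariant under a global change of sign, and $\bar q\ge0$. Therefore
$$\Delta=-\frac{\mathbb E[|S|\,r]}{2b}\ge-\frac{\mathbb E[|S|\,q(S)]}{2b}.$$
Let $\chi=\cos^\nu$. It is non-negative because $\nu$ is even, and $|\chi''|\le\mathbb ES^2=\nu$. The identity $\pi|x|=\int_{\mathbb R}(1-\cos wx)\,w^{-2}dw$ gives
$$\pi\,\mathbb E[|S|\cos(tS)]=\int_{\mathbb R}\frac{\chi(t)-\frac12\chi(t+w)-\frac12\chi(t-w)}{w^2}\,dw .$$
Fix $t\in[T,3T]$. We bound this integral from above in three parts.

- The range $|w|\le\nu^{-2}$ contributes at most $1/\nu$, by the bound on $\chi''$.
- Outside that range, the term $\chi(t)$ contributes at most $2\nu^{-6}$.
- The other terms are non-positive. Keep only $-\frac12\chi(t-w)$ on $|w-t|\le\nu^{-1/2}$. There $\chi(t-w)\ge1/2$ and $\nu^{-2}<w\le4T$, so this part contributes at most $-1/(32T^2\sqrt\nu)$.

The third part dominates, since $T^2\sqrt\nu\to0$. Averaging over $t$ yields
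$$\Delta\ge\frac c{bT^2\sqrt\nu}. \tag{6}$$
By (5), this is at least $c/T$, as required.

*Item 3.* We have $\mathbb E_{\pi_j}S^2\le\mathbb E[S^2|r|]/b\le(4T^{-2}+\nu^{-7})/b$. By (6) and (5),
$$\frac{\mathbb E_{\pi_j}S^2}{\Delta^2}\le CbT^2\nu\le CT\sqrt\nu\le C\sqrt{\log\nu}.\qquad∎$$

## D Proofs of Theorems 1 and 2

For an open cube $Q\subset\mathbb R^d$ of side $h$, let $b_Q(z)=\operatorname{dist}(z,\mathbb R^d\setminus Q)$. Then $0\le b_Q\le h/2$ and $\int b_Q=h^{d+1}/(2(d+1))$. Every sum $\sum_Q\pm b_Q$ over disjoint cubes is $1$-Lipschitz.

### Proof of Theorem 1

**The functions.** Let $m$ be the least multiple of $4$ with $N(4/m)^d\le\eta$, so that $m=\Theta(N^{1/d})$. Put $h=1/m$ and $\nu=m^{d-1}$. Divide $[\frac14,\frac34]$ into $m/2$ intervals $I_l$ of length $h$. Divide each *layer* $[0,1]^{d-1}\times I_l$ into $\nu$ open cubes of side $h$.

Given $\zeta$ as in Lemma 2 and a sign $\sigma_Q$ for each cube, define
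$$H(v,x)=x+\zeta(v_1)\min\{1,4x,4(1-x)\}-\tfrac14\sum_Q\sigma_Qb_Q(v,x)$$
for $v\in[0,1]^{d-1}$ and $x\in[0,1]$. The function $H(v,x)-x$ is $\frac5{16}$-Lipschitz in $x$ and $\frac54$-Lipschitz in $v$, and it vanishes at $x=0$ and $x=1$. So $H(v,\cdot)$ is an increasing bijection of $[0,1]$. Its inverse $\gamma(v,\cdot)$ satisfies
$$\tfrac12|\gamma(v,w)-\gamma(v',w')|\le|w-w'|+\tfrac54\|v-v'\| .$$
Hence $g=\gamma/5$ is $1$-Lipschitz.

**Their robustness.** Let $S_l$ be the sum of the signs in layer $l$. Since $\mathrm{vol}\{\gamma\le x\}=\int H(v,x)\,dv$ and $\int\zeta=0$, we have
$$x-\mathrm{vol}\{\gamma\le x\}=\frac{S_l}4\int b_Q(v,x)\,dv\qquad(x\in I_l),$$
where $Q$ is any cube of the layer. The left side vanishes outside $[\frac14,\frac34]$. Therefore
$$\mathcal W(g)=\frac15\int_0^1\big(x-\mathrm{vol}\{\gamma\le x\}\big)_+dx=\frac{h^{d+1}}{40(d+1)}\sum_l(S_l)_+ . \tag{7}$$

Under *hypothesis* $j\in\{0,1\}$, draw $\zeta$ from Lemma 2, and draw the sign vector of each layer from $\pi_j$, all independently. By (7) and Lemmas 1 and 3, the expected robustness of $\mathbf s_g$ differs between the hypotheses by an amount
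$$\Xi=c\,h^{d+1}m\Delta\ge\frac{c\,m^{-(d+1)/2}}{\sqrt{\log m}}\ge\frac{c\,N^{-1/2-1/(2d)}}{\sqrt{\log N}} .$$
By item 3 of Lemma 3 and Chebyshev's inequality, under either hypothesis the robustness is within $\Xi/4$ of its mean with probability $1-O(\sqrt{\log m}/m)$.

**What one sweep reveals.** For each cube $Q$, define its *cell*
$$Q^\zeta=\{(v,x+\zeta(v_1)):(v,x)\in Q\}.$$
The bumps vanish at the endpoints of $I_l$, so $H(v,\cdot)$ maps $I_l$ onto $I_l+\zeta(v_1)$, whatever the signs. Consequently, the values of $g$ on $Q^\zeta$ depend only on $\zeta$ and $\sigma_Q$. Outside all cells they depend only on $\zeta$.

Fix the internal randomness of a one-sweep checker. By Lemma 1, this fixes the at most $N$ points at which $g$ is evaluated. Call a cell *hit* if it contains one of them. The output of the checker is a function of $\zeta$ and of the signs of the hit cells.

Let $E$ be the set of points of $[0,1]^d$ within distance $2h$ of an evaluation point. Then $\mathrm{vol}(E)\le N(4h)^d\le\eta$. Cells have diameter at most $2h$, so $E$ contains every hit cell. If layer $l$ has $r$ hit cells, it follows that
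$$\mathrm{vol}\{v:(v,x+\zeta(v_1))\in E\}\ge r/\nu\qquad\text{for every interior point }x\text{ of }I_l .$$
By Lemma 2, with probability at least $9/10$ over $\zeta$, no layer has more than $\nu/2$ hit cells.

For each such $\zeta$, item 1 of Lemma 3 shows that the two laws of the hit signs are within $(m/2)\nu^{-2}\le1/m$ in total variation. Now average over $\zeta$ and the internal randomness, whose joint law is the same under both hypotheses. The two laws of the output are within $1/10+1/m$ in total variation.

**Conclusion.** Suppose that the checker has error at most $\Xi/5$ with probability at least $3/4$ on every system. Compare its output with the midpoint of the two means. This identifies the hypothesis with probability at least $3/4-o(1)$ in both cases. The two laws of the output are then at distance at least $1/2-o(1)$, a contradiction for large $N$. ∎

### Proof of Theorem 2

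Let $m\ge2$ be least with $m^d\ge2N$, and divide $[0,1]^d$ into $m^d$ cubes of side $h=1/m$. Take $g=\frac12+\sum_Q\sigma_Qb_Q$ with independent uniform signs. Since $g\ge1/4$,
$$\mathcal W(g)=\int g-\frac1{10}=\frac25+\frac{h^{d+1}}{2(d+1)}\sum_Q\sigma_Q .$$
By Lemma 1, each call reveals at most one sign. Conditionally on the checker's randomness and the revealed signs, at least $m^d/2$ signs remain independent and uniform. Their sum takes any given value with probability at most $Cm^{-d/2}$.

Hence, for a small $c$ and large $m$, this sum lies in any given interval of length $cm^{d/2}$ with probability at most $1/2$. An error bound that holds with probability $3/4$ on every system must therefore be at least $c\,h^{d+1}m^{d/2}\ge cN^{-1/2-1/d}$. ∎

## E Proof of Proposition 1

**The width of the enclosure.** Let $D=Y^+-Y^-$. We use the standard packing bound for nearest neighbours (cf. [3]). Take $M+1$ independent copies of $Z_t$, and let $r_j$ be the distance from the $j$-th to the nearest other one. The open cubes of side $r_j$ centred at these points are disjoint and lie in $[-\frac12,\frac32]^d$. Thus $\sum_jr_j^d\le2^d$, and by symmetry $\mathbb Er_1^d\le2^d/M$. Since $d\ge2$, Jensen's inequality gives $\mathbb Er_1^2\le4h^2$. With Lemma 4, this yields
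$$\mathbb E\int_\Omega D^2\,du\le Ch^2. \tag{8}$$

We now condition on the first group of runs, and often omit the argument $x$. The variable $R$ is Poisson with mean $\Lambda=M(F(x)-\mathrm{vol}\{Y^+\le x\})\le Mq$. Put
$$\theta=b-\Lambda=M(G-F),\qquad\Psi_t=e^{\mathrm itb}(1-\mathrm it)^R .$$
The Poisson generating function gives
$$\mathbb E\Psi_t=e^{\mathrm it\theta},\qquad\mathbb E|\Psi_t-e^{\mathrm it\theta}|^2=e^{\Lambda t^2}-1\le\Lambda t^2e^{\Lambda t^2}. \tag{9}$$

The function $\operatorname{Re}\Psi_t$ is even in $t$ and equals $1$ at $0$. By Taylor's theorem, $|1-\operatorname{Re}\Psi_t|/t^2\le(|b|+R)^2(1+T^2)^{R/2}$ on $(0,T]$. Here $b$ and $T$ are bounded in $x$, and $R\le|\Pi|$. This justifies the exchanges of integrals below and shows that $\widehat W_1$ is square-integrable.

**The bias.** We have
$$\theta_+=\frac\theta2+\frac1\pi\int_0^\infty\frac{1-\cos t\theta}{t^2}\,dt .$$
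By (9), $\mathbb EA_x(R)$ is the same expression with the integral cut off at $T$. So $|\mathbb EA_x(R)-\theta_+|\le2/(\pi T)$. Since $\int_0^1q\,dx=h+\int D\,du$,
$$(\mathbb E\widehat W_1-W)^2\le\frac C{M^2}\int_0^1\frac{dx}{T(x)^2}\le C\,\frac{h+\int D\,du}{M\log(1/h)} .$$

**The variance.** Increasing $R$ by one changes $\Psi_t$ by $-\mathrm it\Psi_t$. Hence
$$A_x(R+1)-A_x(R)=-\frac12-\frac1\pi\int_0^T\frac{\operatorname{Im}\Psi_t}t\,dt .$$
The integral $\int_0^T\sin(t\theta)\,t^{-1}dt$ is bounded by an absolute constant, and $\Lambda T^2\le\frac12\log(1/h)$. By (9) and Minkowski's inequality,
$$\|A_x(R+1)-A_x(R)\|_{L^2}\le C+T\sqrt\Lambda\,e^{\Lambda T^2/2}\le Ch^{-1/3}.$$

Adding a point $u$ to $\Pi$ increases $R(x)$ by one on the interval $[Y(u),Y^+(u))$, of length at most $D(u)$, and changes nothing else. It therefore changes $\widehat W_1$ by at most $Ch^{-1/3}D(u)/M$ in $L^2$. By (2),
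$$\operatorname{Var}\widehat W_1\le\frac{Ch^{-2/3}}M\int D^2\,du .$$

Finally, average over the first group and use (8):
$$\mathbb E(\widehat W_1-W)^2\le\frac{Ch}{M\log(1/h)}+\frac{Ch^{4/3}}M\le\frac{CM^{-1-1/d}}{\log M}.\qquad∎$$

## F Proof of Proposition 2

The first sweep is deterministic, and hence so are $f_0$, $\omega_l$ and $w_l$.

**Total influence.** A number is within $Kh$ of at most $C$ bands, and a run is within $Kh$ of at most $C$ cubes. Hence
$$\sum_l\omega_l(Q)\le C,\qquad\sum_lw_l(u)\le C. \tag{10}$$
By Lemma 4 and (3), every model run stays within $Ch$ of the true run with the same seeds. For large $K$, it follows that $w_l(u)\ge\omega_l(Q)$ whenever $Z_t(u)\in Q$ for some $t$.

**The cost.** Since $R_{l,0}=1$, the processes $\Pi_{l,0}$ and $\Pi'_{l,0}$ are empty. For $i\ge1$, the refinement $(l,i)$ is needed only if $B_{l,i}=1$ or $B_{l,i+1}=1$. This has probability at most $2\cdot2^{-i}$. Since $\alpha<1$,
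$$\sum_i2^{-i}(R_{l,i}-1)\le w_l\sum_{i:\,2^iw_l>1}(2^iw_l)^{\alpha-1}\le Cw_l .$$
By (10), the expected number of runs in the second sweep is at most $2M+CM\int\sum_lw_l\,du\le CM$.

**The correction terms.** Let $\psi$ be any model, and suppose that $z=Z_t(u)\in Q$. For $u'\in\Omega$, consider
$$\Gamma^\psi_t(f(z),u'),\qquad\Gamma^\psi_t(\psi(z),u'),\qquad\Gamma^{f_0}_t(f_0(z),u').$$
These are final penalties of three model runs with the same seeds $(u_1,\dots,u_t,u'_{t+1},\dots,u'_k)$, so they differ by at most $Ch$. Replacing $z$ by $c_Q$ moves the third by at most $Ch$. For large $K$, the first two are therefore within $Kh$ of $\Gamma_t^{f_0}(f_0(c_Q),u')$.

Consequently, the interval between the first two numbers meets $I_l$ only for a set of $u'$ of volume at most $\omega_l(Q)$. The length of this interval is at most $C\|f(z)-\psi(z)\|$. Moreover, $|\delta_t^\psi(u,x)|$ is at most the volume of the set of $u'$ for which the interval contains $x$. Thus
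$$\sup_{x\in I_l}|\delta^\psi_t(u,x)|\le\omega_l(Q),\qquad\int_{I_l}|\delta^\psi_t(u,x)|\,dx\le C\omega_l(Q)\|f(z)-\psi(z)\|,$$
and so
$$\int_{I_l}\delta^\psi_t(u,x)^2\,dx\le C\omega_l(Q)^2\,\|f(z)-\psi(z)\|. \tag{11}$$

**The refined models.** Fix $l,i,t$ and $Q$. Let $\kappa_t$ be the law of $Z_t$, and put
$$r=\max\{1,2^i\omega_l(Q)\},\qquad\beta=\frac\alpha{d+1}.$$
On $\{u:Z_t(u)\in Q\}$ we have $R_{l,i}\ge r^\alpha$.

Divide $Q$ into $\lceil r^\beta\rceil^d$ equal subcubes $Q'$. If a run with seeds in $\Pi'\cup\Pi'_{l,i}$ has its $t$-th call in $Q'$, then $\|f-\psi_{l,i}\|\le2Lhr^{-\beta}$ on $Q'$. The probability that there is no such run is at most $\exp(-Mr^\alpha\kappa_t(Q'))$. In any case, (3) gives $\|f-\psi_{l,i}\|\le Ch$ at every point of the form $Z_t(u)$.

Using $xe^{-bx}\le1/b$ and $\beta d-\alpha=-\beta$, we obtain
$$\mathbb E\int_Q\|f-\psi_{l,i}\|\,d\kappa_t\le Chr^{-\beta}\kappa_t(Q)+Ch\,\frac{\lceil r^\beta\rceil^d}{Mr^\alpha}\le Chr^{-\beta}\Big(\kappa_t(Q)+\frac1M\Big). \tag{12}$$

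**The error of a refinement.** The process $\Pi\cup\Pi_{l,i}$ has intensity $MR_{l,i}$ and is independent of $\psi=\psi_{l,i}$. By (4), conditionally on $\psi$, the variable $F_{l,i}(x)$ has mean $F(x)$ and variance
$$\int_\Omega\frac{\big(\sum_t\delta_t^\psi(u,x)\big)^2}{MR_{l,i}(u)}\,du\le\frac kM\sum_t\int_\Omega\frac{\delta_t^\psi(u,x)^2}{R_{l,i}(u)}\,du .$$
Put $W_l=\int_{I_l}(G-F)_+\,dx$. By the Cauchy–Schwarz inequality, $(W_{l,i}-W_l)^2\le h\int_{I_l}(F_{l,i}-F)^2dx$. Combining this with (11) and (12) gives
$$\mathbb E(W_{l,i}-W_l)^2\le\frac{Ch^2}M\sum_{t,Q}\Big(\kappa_t(Q)+\frac1M\Big)\frac{\omega_l(Q)^2}{\max\{1,2^i\omega_l(Q)\}^{\alpha+\beta}} .$$

Our choice of $\alpha$ ensures that $\alpha+\beta=\frac{(d+2)^2}{(d+1)(d+3)}>1$. Summing two geometric series, we get, for every $\omega\in[0,1]$,
$$\sum_{i\ge0}\frac{2^i\omega^2}{\max\{1,2^i\omega\}^{\alpha+\beta}}\le C\omega .$$
With (10) and $\sum_Q(\kappa_t(Q)+1/M)=2$, this yields
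$$\sum_l\sum_{i\ge0}2^i\,\mathbb E(W_{l,i}-W_l)^2\le\frac{Ch^2}M. \tag{13}$$

**The random sum.** Truncating the definition of $\widehat W_2$ at $i\le I$ gives
$$\sum_lW_{l,I}+\sum_l\sum_{i=1}^I(2^iB_{l,i}-1)(W_{l,i}-W_{l,i-1}).$$
By (13), the first sum tends to $\sum_lW_l=W$ in $L^2$ as $I\to\infty$.

The bits are independent of each other and of all the $W_{l,i}$. So the terms of the second sum are centred and orthogonal, even though the bands share $\Pi$ and $\Pi'$. Their second moments add up to at most
$$\sum_l\sum_{i\ge1}2^i\,\mathbb E(W_{l,i}-W_{l,i-1})^2\le6\sum_l\sum_{i\ge0}2^i\,\mathbb E(W_{l,i}-W_l)^2\le\frac{Ch^2}M .$$
Hence the truncations converge in $L^2$. They also converge almost surely to $\widehat W_2$. It follows that $\mathbb E\widehat W_2=W$ and $\mathbb E(\widehat W_2-W)^2\le Ch^2/M=CM^{-1-2/d}$. ∎
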